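# Multi-View Stochastic Block Models at the Kesten–Stigum Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the multi-view stochastic block model, $k$ hidden communities are observed through $t$ sparse graphs, each of which sees only a random split of the communities into two groups. If the views are above the Kesten–Stigum threshold, then $O(\log k)$ of them suffice for efficient recovery, but the known guarantee degenerates at the threshold. We ask how many views are needed at the threshold itself. The answer is $(\tau+o(1))\sqrt k$, for an explicit constant $\tau\approx0.74$ that does not depend on the average degree. With more views, a polynomial-time algorithm labels almost all vertices correctly. With fewer, polynomials of degree linear in the number of vertices learn almost nothing. We also determine the whole critical window, which has width $k^{-1/2}$. For every small margin $\delta\ge0$ above the threshold, the number of views needed, in the same sense, is $\Theta\big(\log(2+k\delta^2)/(\delta+k^{-1/2})\big)$.

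## 1 Introduction

Many clustering tasks come with several graphs on the same vertices, each reflecting a different aspect of the data. Sharp thresholds are known for several multi-layer block models with two communities (Lei et al., 2023; Yang et al., 2024; Gong et al., 2026). Less is known when there are many communities and each graph sees only a coarse version of them.

Cohen-Addad, d'Orsi, Lattanzi and Nasser (2024) proposed a model for this situation and compared two strategies. *Early fusion* clusters the union of the graphs, which reaches its own Kesten–Stigum threshold only at about $k^2$ views. *Late fusion* clusters each graph separately and combines the results. It succeeds with $O(\log k/C^2)$ views, where $C$ is the correlation achieved on one view, and black-box versions of it need $\Omega(\log k/C)$ views. They left the phase transition of the model open.

The two strategies leave an exponential gap at one point. A two-community block model can be weakly recovered above the Kesten–Stigum threshold (Decelle et al., 2011; Massoulié, 2014; Mossel et al., 2018), but not at it (Mossel et al., 2015). For critical views there is therefore no $C>0$, and the guarantee jumps from $\log k$ to $k^2$. This paper determines what happens at and near this point.

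**Model.** We study the case in which all views have the same parameters.

**Model 1.1** (Multi-view stochastic block model; Cohen-Addad et al., 2024). Let $d>0$, $\varepsilon\in(0,1)$ and $\theta=\varepsilon/2$.

1. Draw maps $f_1,\dots,f_t:[k]\to\{\pm1\}$ and labels $z\in[k]^n$, independently and uniformly.
2. For each $\ell\in[t]$, put each pair $ij$ in the graph $G_\ell$ independently with probability $\frac dn\big(1+\theta f_\ell(z_i)f_\ell(z_j)\big)$.

The goal is to recover $z$ from $G_1,\dots,G_t$.

The signal-to-noise ratio of a view is $\lambda=d\theta^2$, and the Kesten–Stigum threshold is $\lambda=1$. We call $\delta=\lambda-1$ the *margin*. Our question is the following.

*How many views are needed when the margin is zero, and how does this number fall to $O(\log k)$ as the margin grows?*

### 1.1 Results

We let $n\to\infty$ with all other parameters fixed, and study the resulting threshold for large $k$.

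**Definition 1.2** (Easy and hard maps). Fix $k,t,d,\varepsilon$ and condition on the maps.

- The maps are *easy* if, with probability $1-o_n(1)$, Algorithm 1 labels at least $(1-k^{-10})n$ vertices correctly, up to a permutation of $[k]$. This algorithm runs in polynomial time and is not given the maps.
- The maps are *low-degree hard* if there is $c>0$ such that, for all large $n$, every polynomial $h$ of degree at most $cn$ in the edge indicators satisfies
$$\mathbb E\big(h-\mathbb 1[z_1=z_2]\big)^2\ge(1-k^{-0.9})/k .$$
The polynomial may depend on the maps. The zero polynomial has error $1/k$.

Failure of low-degree polynomials is a standard form of evidence for computational hardness (Hopkins & Steurer, 2017; Schramm & Wein, 2022). It is not a lower bound against all efficient algorithms.

**The critical window.** Let $g$ be a standard Gaussian. For $w\in\mathbb R$ and $y\ge0$ define
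$$\rho_w(y)=\frac{w+\sqrt{w^2+4y}}2,\qquad \tau(w)=\max_{y>0}\ \frac{\log(1+y)}{\mathbb E\,\rho_w(g^2+y)} .$$
Thus $\rho_w(y)$ is the larger root of $x^2-wx=y$.

**Theorem 1.3** (Recovery in the critical window). *Fix $\eta\in(0,1)$ and $W\ge0$. Let $\lambda=1+w/\sqrt k$ with $-W\le w\le k^{0.001}$. If $t\ge(1+\eta)\tau(w)\sqrt k$, then the maps are easy with probability $1-o_k(1)$.*

**Theorem 1.4** (Matching lower bound). *In the same setting, if $t\le(1-\eta)\tau(w)\sqrt k$, then the maps are low-degree hard with probability $1-o_k(1)$.*

For exactly critical views, and for every $\varepsilon$, the threshold is therefore $\tau(0)\sqrt k$, where
$$\tau(0)=\max_{y>0}\frac{\log(1+y)}{\mathbb E\sqrt{g^2+y}}\approx0.74 .$$
This is the fourth root of what early fusion needs.

**All small margins.** Our last result follows the number of views from $\sqrt k$ down to $\log k$.

**Theorem 1.5** (Dependence on the margin). *There are absolute constants $\delta_0,c_1,c_2>0$ with the following property. Let $0\le\delta\le\delta_0$ and*
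$$t^*=\frac{\log(2+k\delta^2)}{\delta+k^{-1/2}} .$$
*With probability $1-o_k(1)$, the maps are easy if $t\ge c_2t^*$ and low-degree hard if $t\le c_1t^*$.*

Cohen-Addad et al. (2024) ask whether the number of views must depend on their quality, and prove that it must for black-box algorithms. Theorem 1.5 gives the order of this dependence without the black-box restriction. It also shows that the number of views stops growing once $\delta$ reaches $k^{-1/2}$.

## Organization

Section 2 describes the main ideas. Section 3 analyzes a single view near the threshold. Section 4 gives the algorithm and proves the positive results. Section 5 lists open questions. Appendix A proves the lower bounds, and Appendix B contains deferred proofs.

## Notation

Logarithms are natural. For $\phi:[k]\to\mathbb R$ we write $\langle\phi\rangle=\frac1k\sum_a\phi(a)$. For $A\subseteq[t]$ and $s\in\mathbb R^t$ we write $f_A=\prod_{\ell\in A}f_\ell$ and $s^A=\prod_{\ell\in A}s_\ell$. Inequalities between vectors are coordinatewise. The normalized imbalance of view $\ell$ is $g_\ell=\sqrt k\,\langle f_\ell\rangle$. We set $\gamma=\log^2k/\sqrt k$ and $J=\lceil\log^2k\rceil$. Without a subscript, $o(\cdot)$ refers to $k\to\infty$. We often use the scaling $\rho_{w/\sqrt k}(y/k)=\rho_w(y)/\sqrt k$.

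## 2 Techniques

This section is informal. Consider belief propagation on the tree that describes the neighborhood of a vertex. Let $s_\ell$ measure what the branches in view $\ell$ reveal about the bit $f_\ell$ of the root. Let $\xi_\ell$ measure what the branches in the other views reveal about the same bit.

**A critical view takes square roots.** One step of the recursion sends $s$ to approximately $s+\delta s-s^2+\xi$. The fixed point is $s=\rho_\delta(\xi)$, which equals $\sqrt\xi$ when $\delta=0$. A critical view thus turns a hint of strength $1/k$ into a signal of strength $1/\sqrt k$.

**The views give each other hints.** Random maps are orthogonal only up to errors of order $k^{-1/2}$. Through these errors, a total signal $\mu=\sum_\ell s_\ell$ gives view $\ell$ the hint $\xi_\ell\approx(g_\ell^2+e^\mu-1)/k$. With $y=e^\mu-1$, the two relations combine to
$$\log(1+y)=\frac t{\sqrt k}\,\mathbb E\,\rho_w(g^2+y).$$
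This equation has a solution exactly when $t\le\tau(w)\sqrt k$. If it has none, the signal grows until the label can be decoded.

**From the tree to low-degree polynomials.** The threshold depends on the second-order term $-s^2$, so the lower bound cannot afford a constant-factor loss at each level of the tree. We alternate two operations. The first conditions on a large ball, which loses almost nothing but does not reduce the degree of the polynomial. The second expands the polynomial in the edges leaving the ball. This reduces the degree, and it shows that the outside of the ball is worth no more than a weak Gaussian observation at each boundary vertex.

**Remark 2.1** (Connection with earlier work). Moment expansions near the Kesten–Stigum threshold are classical (Sly, 2011; Ricci-Tersenghi et al., 2019). An exponential feedback term, with a threshold given by a tangency, appears in the single-community problem (Montanari, 2015; Hajek et al., 2018). Unequal degrees are known to give belief propagation a starting point (Zhang et al., 2016). For known parameters, Liu et al. (2022) show that such a starting point beats random guessing by some positive amount. The second operation above builds on the orthogonal expansions of Sohn & Wein (2025). Their block-model bounds, and those of Chin et al. (2025), hold up to the Kesten–Stigum threshold, whereas ours must also hold above it. Montanari & Wein (2022) compare constant-degree polynomials with message passing in a Gaussian model.

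## 3 A single view near the threshold

Fix the maps and consider the following random tree. The root has a uniform label. A vertex with label $a$ has, independently for each $\ell\in[t]$ and $a'\in[k]$, a Poisson number of children with label $a'$, attached by edges of color $\ell$. The mean of this number is $\frac dk(1+\theta f_\ell(a)f_\ell(a'))$. We use the standard branching-process approximation (Bollobás et al., 2007; Mossel et al., 2015).

**Fact 3.1** (Local limit). *Give the edges of $G_\ell$ color $\ell$. For fixed $R$, as $n\to\infty$, the labeled radius-$R$ neighborhoods of two given vertices in the colored union converge in total variation to two independent copies of the tree cut at depth $R$.*

**Definition 3.2** (Binary observations). Let $z$ be uniform in $[k]$. A *family of binary observations* is a tuple $\mathcal O=(\mathcal O_1,\dots,\mathcal O_t)$ whose entries are independent given $z$, and in which the law of $\mathcal O_\ell$ depends only on $f_\ell(z)$. The two possible laws of $\mathcal O_\ell$ have densities $1\pm u_\ell$ with respect to their average $Q_\ell$. Let $Q=\bigotimes_\ell Q_\ell$, so that $|u_\ell|\le1$ and $\mathbb E_Qu_\ell=0$. Define
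$$s_\ell=\mathbb E_Qu_\ell^2,\qquad q_\ell=\mathbb E_Qu_\ell^4,\qquad \nu_\ell=\mathbb E[f_\ell(z)\mid(\mathcal O_m)_{m\ne\ell}],\qquad \xi_\ell=\mathbb E\nu_\ell^2,$$
$$M_\ell=\mathbb E[f_\ell(z)\mid\mathcal O],\qquad \pi_a=\mathbb P(z=a\mid\mathcal O).$$

For $b\in[0,\infty)^t$, the *depth-$r$ observation with boundary $b$* is the following family, where $z$ is the label of the root.

- For $r=0$, $\mathcal O_\ell$ is Gaussian with mean $f_\ell(z)$ and variance $1/b_\ell$. It is empty if $b_\ell=0$.
- For $r\ge1$, $\mathcal O_\ell$ is the multiset of depth-$(r-1)$ observations of the root's children of color $\ell$.

With $b=0$ we see only the colored tree down to depth $r$.

**Lemma 3.3** (One step). *Let $|\delta|\le1/5$. Fix a view and drop its index. Let $s,q,\xi,M$ refer to depth $r$, and $s',q'$ to depth $r+1$. Then, with absolute constants,*
$$\mathbb EM^2=s+\xi+O\big(\sqrt s\,(q+\xi)\big),\qquad \mathbb EM^4\le2q+O(\xi),\tag{1}$$
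$$s'=s+\delta s-s^2+\xi+O\big((|\delta|+\sqrt{s+\xi})(s^2+q+\xi)\big),\tag{2}$$
$$q'\le\tfrac23q+O(s^2+\xi),\qquad s'=\Omega(\xi).\tag{3}$$

We defer the proof to Appendix B. With $\rho=\rho_\delta(\xi)>0$, the drift in (2) factors as
$$\delta s-s^2+\xi=(\rho-s)(s+\xi/\rho).\tag{4}$$

When $b=0$, martingale convergence shows that $s_\ell,q_\ell,\xi_\ell$ converge as $r\to\infty$. The limits are the parameters of the family that observes the entire colored tree.

**Corollary 3.4** (Square-root response). *For each $\eta\in(0,1)$ there is $c_\eta>0$ such that the following holds for the entire tree. If $|\delta|\le c_\eta$ and $\xi_\ell>0$, then $s_\ell\ge\min\{c_\eta,(1-\eta)\rho_\delta(\xi_\ell)\}$.*

*Proof.* In the limit, (3) gives $q=O(s^2+\xi)$ and $\xi=O(s)$. Then (2) gives $|\delta s-s^2+\xi|\le O(|\delta|+\sqrt s)(s^2+\xi)$. If $s\le(1-\eta)\rho$, the expression (4) is at least $\eta(s^2+\xi)$. These bounds are incompatible when $|\delta|$ and $s$ are small enough. ∎

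## 4 The algorithm

In this section we prove Theorem 1.3 and the positive half of Theorem 1.5. The depth $R$ is a large constant depending on $k,t,d,\varepsilon$.

> **Algorithm 1** (Recovery from near-critical views)
>
> **Input:** $k,d,\varepsilon$ and $G_1,\dots,G_t$. **Output:** $\hat z\in[k]^n$.
>
> 1. For each $A\subseteq[t]$, compute $\frac1n\sum_i\prod_{\ell\in A}\frac{\deg_{G_\ell}(i)-d}{d\theta}$ and round it to the nearest multiple of $k^{-t-1}$.
> 2. Discard each view $\ell$ for which $A=\{\ell\}$ gives zero. Reconstruct the other maps as in Lemma 4.1.
> 3. For each vertex whose radius-$R$ neighborhood in the remaining views is a tree, output the most likely root label in the tree model. Label the other vertices arbitrarily.

Step 3 is a dynamic program on each tree, so the running time is polynomial in $n$.

**Learning the maps.** Replacing $f_\ell$ by $-f_\ell$ does not change the model, and neither does permuting $[k]$.

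**Lemma 4.1.** *With probability $1-o_n(1)$, step 2 discards exactly the views with $g_\ell=0$ and finds the other maps up to these symmetries.*

*Proof.* Given the root label $a$, the degrees of the root in the different colors are independent, with means $d(1+\theta\langle f_\ell\rangle f_\ell(a))$. Degrees in the graphs have bounded moments of every order. So by Fact 3.1 and Chebyshev's inequality, the statistic in step 1 converges in probability to $\langle f_A\rangle\prod_{\ell\in A}\langle f_\ell\rangle$. This is a multiple of $k^{-t-1}$, and rounding returns it exactly.

The singletons give $\langle f_\ell\rangle^2$. Choose the signs of the remaining maps so that $\langle f_\ell\rangle>0$. We then know $\langle f_A\rangle$ for every set $A$ of remaining views. These are the Fourier coefficients of the empirical law of the words $(f_\ell(a))_\ell$, $a\in[k]$. Fourier inversion returns the multiset of words. ∎

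**Interaction between the views.** We need three properties of random maps.

**Fact 4.2** (Typical maps). *Let $t\le k$. With probability $1-o(1)$, (a) holds. If $t\ge100\log k$, so do (b) and (c).*

*(a) $|\langle f_A\rangle|\le\gamma$ whenever $1\le|A|\le2J$.*

*(b) Any two labels are separated by at least $t/4$ maps with $g_\ell\neq0$.*

*(c) Uniformly over $w\ge-W$ and $y\ge0$, we have $\sum_\ell\rho_w(g_\ell^2+y)=(1+o(1))\,t\,\mathbb E\rho_w(g^2+y)$. This remains true if the terms with $g_\ell=0$ are omitted.*

The proof is in Appendix B. Define
$$\kappa_\ell(s)=\sum_{A\subseteq[t]\setminus\{\ell\}}s^A\langle f_\ell f_A\rangle^2 .$$

**Lemma 4.3.** *Assume (a). Every family of binary observations with $\mu=\sum_ms_m\le0.01\log k$ satisfies*
$$\xi_\ell=\kappa_\ell(s)+o(1/k),\qquad \kappa_\ell(s)\le2\gamma^2e^\mu,\qquad \sum_a\mathbb E\pi_a^2\le3k^{-0.99}.$$

*Proof.* We have $\sum_{|A|=j}s^A\le\mu^j/j!$ and $\sum_{j>J}(11\mu)^j/j!=k^{-\omega(1)}$. Together with (a), this gives the second claim.

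Let $\Pi=\prod_{m\ne\ell}(1+u_mf_m)$, a function on $[k]$, and put
$$Z=\langle\Pi\rangle=\sum_{A\not\ni\ell} u^A\langle f_A\rangle,\qquad Y=\langle f_\ell\Pi\rangle=\sum_{A\not\ni\ell} u^A\langle f_\ell f_A\rangle .$$
Then $|Y|\le Z$ and $\mathbb E_QY^2=\kappa_\ell(s)$. By Bayes' rule, $\xi_\ell=\mathbb E_Q[Y^2/Z]$.

Expand the fourth moment of $Y$ or of $Z-1$ as a sum over four sets. A term vanishes unless each index $m$ in their union lies in at least two of them. There are 11 such membership patterns, and each contributes a factor of absolute value at most $s_m$. If the union has size at most $J$, all four coefficients are at most $\gamma$ in absolute value. Hence
$$\mathbb E_QY^4,\ \ \mathbb E_Q(Z-1)^4\le2\gamma^4e^{11\mu}.$$
Since $|Y^2/Z-Y^2|\le2Y^2|Z-1|+\mathbb 1[Z<1/2]$, the inequalities of Hölder and Markov give $|\xi_\ell-\kappa_\ell(s)|=O(\gamma^3e^{11\mu})=o(1/k)$.

For the last claim, include all views in $\Pi$. Then $\pi_a=\Pi(a)/(kZ)$, and
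$$\sum_a\mathbb E\pi_a^2=\mathbb E_Q\Big[Z\sum_a\pi_a^2\Big]\le\frac2k\mathbb E_Q\langle\Pi^2\rangle+Q(Z<1/2)\le\frac{2e^\mu}k+o(1/k).\qquad∎$$

The vector $s$ depends on all the maps in a complicated way. We compare it with vectors whose $\ell$-th entry depends only on $f_\ell$.

**Lemma 4.4** (Exponential feedback). *Let $t\le k$, let $b_\ell\ge0$ be a deterministic function of $g_\ell$, and let $\mu=\sum_\ell b_\ell$. Outside an event of probability $k^{-\omega(1)}$, the following holds. Suppose that (a) holds, $\max_\ell b_\ell\le k^{-0.4}$ and $\mu\le0.01\log k$. Then for every family of binary observations and every $\ell$,*
$$s\le b\ \Rightarrow\ k\xi_\ell\le g_\ell^2+e^\mu-1+o(1),\qquad s\ge b\ \Rightarrow\ k\xi_\ell\ge g_\ell^2+e^\mu-1-o(1).$$

*Proof.* Write $\kappa_\ell(b)=g_\ell^2/k+f_\ell^{\mathsf T}Hf_\ell$, where $H=k^{-2}\sum_{\emptyset\ne A\not\ni\ell}b^Af_Af_A^{\mathsf T}$ is independent of $f_\ell$. The Hanson–Wright inequality (Rudelson & Vershynin, 2013) gives
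$$\mathbb P\big(|f_\ell^{\mathsf T}Hf_\ell-\operatorname{tr}H|>x\|H\|_F\big)\le2e^{-\Omega(x)}\qquad(x\ge1).$$
Take $x=\log^2k$ and a union bound over $\ell$. Under our assumptions,
$$k\operatorname{tr}H=\prod_{m\ne\ell}(1+b_m)-1=e^\mu-1+o(1),$$
$$k^2\|H\|_F^2=\sum_{A,A'}b^Ab^{A'}\langle f_Af_{A'}\rangle^2\le k^{-0.4}e^\mu+2\gamma^2e^{2\mu}=O(k^{-0.39}).$$
The two terms bound the pairs with $A=A'$ and with $A\ne A'$. Thus $k\kappa_\ell(b)=g_\ell^2+e^\mu-1+o(1)$.

If $s\le b$, apply Lemma 4.3 and the monotonicity of $\kappa_\ell$. If $s\ge b$, first erase each $\mathcal O_m$ with $s_m>0$ independently with probability $1-b_m/s_m$. This changes $s$ to $b$ and cannot increase $\xi_\ell$. ∎

**Rounding.** A total signal of order $\log k$ is enough to decode.

**Lemma 4.5.** *Assume (b), and consider the entire tree of the views with $g_\ell\ne0$. If $s_\ell\ge100\log k/t$ for all these views, then the maps are easy.*

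*Proof.* For large $R$ we have $s_\ell\ge96\log k/t$ at depth $R$. The two laws of $\mathcal O_\ell$ have Bhattacharyya coefficient $\mathbb E_Q\sqrt{1-u_\ell^2}\le e^{-s_\ell/2}$. By (b) and a union bound, the most likely label is wrong with probability at most $k\exp(-\frac t4\cdot\frac{48\log k}t)=k^{-11}$. Lemma 4.1, Fact 3.1 and Chebyshev's inequality complete the proof. ∎

The following elementary facts are proved in Appendix B.

**Fact 4.6** (The function $\tau$). *There is $c_W\in(0,\log2]$ such that the following hold for $-W\le w\le k^{0.001}$ and large $k$.*

*(i) $\tau(w)\,\mathbb E\rho_w(g^2+y)\ge\max\{c_W,\log(1+y)\}$ for all $y\ge0$.*

*(ii) $\log2/(|w|+2)\le\tau(w)\le\tau(-W)$.*

*(iii) A maximizer $y_*$ in the definition of $\tau(w)$ satisfies $\log(1+y_*)\ge c_W$ and $y_*\le k^{0.005}$.*

*(iv) For $w\ge0$, $\tau(w)=\Theta\big(\log(2+w^2)/(1+w)\big)$.*

*Proof of Theorem 1.3.* Extra views cannot increase the error of the most likely label, so take $t=\lceil(1+\eta)\tau(w)\sqrt k\rceil$. Fact 4.2 applies by (ii). Consider the entire tree of the views with $g_\ell\neq0$, and set $s_\ell=0$ for the other views. Define
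$$y_0=0,\qquad \mu_i=\max\{c_W,\log(1+y_i)\},\qquad \log(1+y_{i+1})=(1+\eta/3)\mu_i .$$
We show by induction that $k\xi_\ell\ge g_\ell^2+y_i$ for all remaining views, up to and including the first $i$ with $y_i>k^{0.005}$. There are $O(\log\log k)$ steps, so Lemma 4.4 can be used in all of them.

The case $i=0$ is Jensen's inequality. Suppose the bound holds for some $y_i\le k^{0.005}$. Corollary 3.4 gives
$$s_\ell\ge(1-\eta/4)\,\rho_w(g_\ell^2+y_i)/\sqrt k$$
for the remaining views, because the right side is at most $k^{-0.4}$. Put
$$b_\ell=\frac{(1+\eta/2)\mu_i}{t\,\mathbb E\rho_w(g^2+y_i)}\ \rho_w(g_\ell^2+y_i)\,\mathbb 1[g_\ell\ne0].$$
By (i), the denominator is at least $(1+\eta)\mu_i\sqrt k$. Hence $b\le s$ and $\max_\ell b_\ell\le k^{-0.4}$. By (c), $\sum_\ell b_\ell=(1+\eta/2+o(1))\mu_i\le0.01\log k$. Since $\mu_i\ge c_W$, Lemma 4.4 gives $k\xi_\ell\ge g_\ell^2+y_{i+1}$.

At the end, $k\xi_\ell\ge k^{0.005}$. Corollary 3.4 and (ii) then give
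$$t\,s_\ell\ge\tfrac12\tau(w)\,\rho_w(k^{0.005})=\Omega(k^{0.0015}),$$
so Lemma 4.5 applies. ∎

*Proof of Theorem 1.5, positive half.* For $\delta\le k^{-0.499}$, use Theorem 1.3 and (iv). For larger $\delta$ we have $t^*=\Theta(\log k/\delta)$, and we take $t=\lceil200\log k/\delta\rceil$. Each remaining view has $\xi_\ell\ge g_\ell^2/k>0$. Since $\rho_\delta\ge\delta$, Corollary 3.4 gives $s_\ell\ge\delta/2$ when $\delta_0$ is small. Lemma 4.5 applies. ∎

## 5 Conclusions and future directions

Critical views form a regime of their own. They require about $\sqrt k$ observations, because each view amplifies the weak hints supplied by the others. Two questions remain.

**The constant for larger margins.** For $\delta>k^{-0.499}$ we determine the number of views only up to a constant factor. The constant would require an estimate of $\xi_\ell$ when the total signal exceeds $0.01\log k$, beyond the range of Lemma 4.3.

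**From fixed $k$ to growing $k$.** The algorithm of Cohen-Addad et al. (2024) allows $k$ to grow polynomially with $n$. Our analysis needs neighborhoods that are trees to a depth depending on $k$. We do not know how quickly $k$ may grow before the threshold changes.

## A Lower bound for low-degree polynomials

We first show that a stability condition on the tree implies hardness on the graph. We then verify the condition.

**Definition A.1** (Stable boundary). A vector $b\in(0,\infty)^t$ is *stable at depth $R\ge1$* if the depth-$R$ observation with boundary $b$ satisfies
$$\lambda\,\mathbb E\,\frac{M_\ell^2}{1+\theta xM_\ell}<b_\ell\qquad\text{for all }\ell\in[t]\text{ and }x=\pm1 .$$

**Theorem A.2.** *Fix $k,t,d,\varepsilon$ and the maps. Let $b$ be stable at depth $R$, and let $\pi$ be the corresponding posterior. There is $c>0$ such that, for large $n$, every polynomial $h$ of degree at most $cn-2$ and every $a\in[k]$ satisfy*
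$$\big|\mathbb E\big[h\,\mathbb 1[z_1=z_2=a]\big]\big|\le2\,\mathbb E[\pi_a^2]\,\sqrt{\mathbb Eh^2}.$$

### A.1 Stable boundaries imply hardness

In this subsection, constants may depend on everything fixed in Theorem A.2, but not on $n$.

**Pinned vertices.** A *variable* is a pair $\alpha=(\{i,j\},\ell)$. Given the labels, its mean is $p_\alpha=\frac dn(1+\theta f_\ell(z_i)f_\ell(z_j))$. We may assume that all polynomials in these variables are multilinear.

Let $L\ge3$ be an integer chosen below, and let $P\subseteq[n]$ be a set of *pinned* vertices with fixed labels. Under $\mathbb E_P$, the other labels are independent and uniform, and the variables are independent given $z$. A variable $\alpha$ is

- a Bernoulli$(p_\alpha)$ variable if it has no endpoint in $P$;
- the average of $L$ independent such variables if it has one endpoint in $P$;
- the constant $p_\alpha$ if it has both endpoints in $P$.

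For multilinear $h$,
$$\mathbb E_P[h\mid z]=h(p),\qquad \mathbb E_P[h^2\mid z]=\sum_F(\partial_Fh)(p)^2\prod_{\alpha\in F}\operatorname{Var}_P(\alpha\mid z),\tag{5}$$
where $F$ ranges over sets of variables. So, at given labels, pinning more vertices preserves means and does not increase second moments.

**Types.** A *type* is a pair $(\phi,\psi)$ of functions on $[k]$, of the form $(f_\ell,1\pm\theta f_\ell)$ or $(\mathbb 1_{\{a\}},1)$. In both cases $|\phi|\le1$ and $\frac12\le\psi\le\frac32$. For the depth-$R$ observation $\mathcal O$ with boundary $b$, let
$$\chi(\phi,\psi)=\mathbb E\,\frac{\mathbb E[\phi(z)\mid\mathcal O]^2}{\mathbb E[\psi(z)\mid\mathcal O]}=\sup_{|\sigma|\le2}\mathbb E\big[2\phi(z)\sigma(\mathcal O)-\psi(z)\sigma(\mathcal O)^2\big].\tag{6}$$
The second expression shows that $\chi$ is continuous in total variation as a function of the law of $(z,\mathcal O)$.

We give each type a *price* $\bar\chi>\chi$. By stability, the two types $(f_\ell,1\pm\theta f_\ell)$ can be given a common price $\bar\chi_\ell$ with $\lambda\bar\chi_\ell<b_\ell$. The type $(\mathbb 1_{\{a\}},1)$ gets the price $2\mathbb E\pi_a^2$. Choose $L$ so that $\lambda\bar\chi_\ell/(1-2/L)<b_\ell$ for all $\ell$. Let $C=6\max\{1,1/\min\bar\chi\}$.

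If each vertex $j$ of a set $S$ has a type, we write $\phi_S=\prod_{j\in S}\phi_j(z_j)$, and define $\psi_S$ and $\bar\chi_S$ likewise.

**Lemma A.3.** *There are $\zeta\in(0,1]$ and $c>0$ such that the following holds for large $n$. For all disjoint $P,S\subseteq[n]$, all labels on $P$, all types on $S$ and all multilinear $h$ with $\deg h+|S|\le cn$,*
$$\mathbb E_P[h\phi_S]^2\le e^{\zeta|P|}\,\bar\chi_S\,\mathbb E_P[h^2\psi_S].\tag{7}$$

Theorem A.2 is the case $P=\emptyset$ and $S=\{1,2\}$.

*Proof.* We will choose a large $K$, then small $\zeta$ and $\beta$, and finally $c\le\beta$ with $c\log C\le\zeta\beta$. The proof is by downward induction on $|P|$.

If $S=\emptyset$, then (7) follows from Jensen's inequality. If $|P|\ge\beta n$, then Cauchy–Schwarz gives (7) with the factor $2^{|S|}\le C^{|S|}\bar\chi_S\le e^{\zeta|P|}\bar\chi_S$.

We use the induction hypothesis in the following form. If (7) holds for the pinned set $P\cup I$, then
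$$\mathbb E_P[h\phi_S\mid z_I]^2\le C^{|I|}e^{\zeta|P|}\,\bar\chi_S\,\mathbb E_P[h^2\psi_S\mid z_I].\tag{8}$$
To see this, apply (7) to $P\cup I$ and $S\setminus I$, and use (5). Each vertex of $I$ costs at most $e^\zeta$. Each vertex of $I\cap S$ costs at most a further $2/\min\bar\chi$.

Now let $|P|<\beta n$ and $v\in S$. Put $S'=S\setminus\{v\}$ and $\Gamma=e^{\zeta|P|}\bar\chi_{S'}$.

*Step 1: exposing a ball.* Non-edges carry some information about labels, which we isolate as follows. Take $K\ge2Ldt$. For a pair of vertices not contained in $P$, the probability that one of its variables is nonzero is at most $K/n$. We can therefore first *mark* each such pair with probability $K/n$, independently of each other and of $z$. Unmarked pairs have all variables zero. Marked pairs draw their variables from the law that gives the correct marginal.

Run breadth-first search from $v$ to depth $R$, along pairs with a nonzero variable and without continuing through $P$. Call the unpinned vertices at depth less than $R$ *interior*, and let $B$ be the set of vertices at depth $R$. Expose the marks and variables of all pairs containing an interior vertex. Let $N$ consist of $v$ and the endpoints of the exposed marked pairs. Vertices of $N$ that the search did not reach are *decoys*. Finally, expose the labels of the decoys and all pairs inside $N$.

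Let $\mathcal X$ be the exposed data. Call it *good* if $N$ is disjoint from $P\cup S'$, and *bad* otherwise. The probability of $\mathcal X$ given $z$ depends only on $z_N$. Hence, given $(\mathcal X,z_N)$, the other labels and the unexposed variables have the same law as under $\mathbb E_P[\,\cdot\mid z_N]$. Let $h'$ be $h$ with the exposed values substituted, and put
$$\Psi=\mathbb E_P[h\phi_{S'}\mid\mathcal X,z_N],\qquad \Upsilon=\mathbb E_P[h^2\psi_{S'}\mid\mathcal X,z_N].$$
Since $v\in N\setminus P$, we may apply (8) to $h'$ with $I=N$. This gives
$$\Psi^2\le C^{|N|}\,\Gamma\,\Upsilon.\tag{9}$$
We use this bound when $\mathcal X$ is bad.

*Step 2: replacing the outside by Gaussian observations.* For $v'\in B$ and $\ell\in[t]$, draw independent Gaussians $\omega_{v'\ell}$ with mean $f_\ell(z_{v'})$ and variance $1/b_\ell$. For good $\mathcal X$ we construct a function $\widetilde\Psi$ of $(\mathcal X,\omega)$ such that
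$$\mathbb E[\widetilde\Psi\mid\mathcal X,z_N]=\Psi,\qquad \mathbb E[\widetilde\Psi^2\mid\mathcal X,z_N]\le e^{\zeta|N|}\,\Gamma\,\Upsilon.\tag{10}$$

Let $\mathcal E$ be the set of variables $(\{v',j\},\ell)$ with $v'\in B$ and $j\notin N$. In $h'$, replace each of them by $\frac dn(1+\theta x_{v'\ell}f_\ell(z_j))$, where $x\in\mathbb R^{B\times[t]}$. Multiply by $\phi_{S'}$ and take the expectation. The result is a polynomial $\Psi(x)$, which equals $\Psi$ at $x_{v'\ell}=f_\ell(z_{v'})$. This polynomial is determined by $\mathcal X$, because $h'$ has no variable at an interior vertex and the labels of the decoys are part of $\mathcal X$.

Let $\widetilde\Psi(\omega)$ be the polynomial whose expectation is $\Psi(x)$ whenever $\omega$ has mean $x$. Its Hermite expansion gives
$$\mathbb E[\widetilde\Psi^2\mid\mathcal X,z_N]=\sum_{r\ge0}\frac1{r!}\sum_{(v_1,\ell_1),\dots,(v_r,\ell_r)}\frac{\big(\partial_{v_1\ell_1}\cdots\partial_{v_r\ell_r}\Psi\big)^2}{b_{\ell_1}\cdots b_{\ell_r}},\tag{11}$$
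with the derivatives evaluated at the true $x$. Fix $z_N$ and put $P'=P\cup N$. By the chain rule,
$$\partial_{v_1\ell_1}\cdots\partial_{v_r\ell_r}\Psi=\sum_{j_1,\dots,j_r\notin N}\Big(\frac{d\theta}n\Big)^r\,\mathbb E_{P'}\Big[\partial_Fh'\cdot\phi_{S'}\prod_{i=1}^rf_{\ell_i}(z_{j_i})\Big].\tag{12}$$
Here $F=\{\alpha_1,\dots,\alpha_r\}$ with $\alpha_i=(\{v_i,j_i\},\ell_i)$. Only tuples of distinct variables with $r\le\deg h$ contribute.

Pinning $N$ lowers the variance of $\alpha=(\{v',j\},\ell)\in\mathcal E$ by an amount $\Delta_\alpha$. It equals $(1-1/L)p_\alpha(1-p_\alpha)$ if $j\notin P$, and $p_\alpha(1-p_\alpha)/L$ if $j\in P$. For large $n$ we thus have $\Delta_\alpha\ge d/(3Ln)$ in both cases, and $\Delta_\alpha\ge(1-2/L)p_\alpha$ in the first. Write each old variance in (5) as the new variance plus its decrease, and expand. This gives
$$\Upsilon\ge\sum_{F\subseteq\mathcal E}\Upsilon_F,\qquad \Upsilon_F=\mathbb E_{P'}\Big[(\partial_Fh')^2\,\psi_{S'}\prod_{\alpha\in F}\Delta_\alpha\Big].\tag{13}$$

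Consider one term of (12). Call position $i$ *fresh* if $j_i\notin P\cup S'\cup\{j_1,\dots,j_{i-1}\}$, and *stale* otherwise. Add each fresh $j_i$ to $S'$ with the type $(f_{\ell_i},1+\theta f_{\ell_i}(z_{v_i})f_{\ell_i})$. Its factor $\psi$ equals $\frac ndp_{\alpha_i}$. The degree has dropped by $r$ and the set has grown by at most $r$, so the size condition of the lemma still holds.

Let $I$ be the set of unpinned vertices in stale positions. Given $z_I$, the stale factors in (12) are fixed signs. Apply (8) with the pinned set $P'$, and average over $z_I$ using Jensen's inequality. With the bounds on $\Delta_\alpha$, the square of the term is at most
$$e^{\zeta|N|}\,\Gamma\,\Upsilon_F\cdot\prod_{i\text{ fresh}}\frac{\lambda\bar\chi_{\ell_i}}{(1-2/L)\,n}\prod_{i\text{ stale}}\frac{3LC\lambda}n .$$

At each position there are at most $n$ fresh choices and at most $2\beta n$ stale ones. So the product of the last two factors, summed over $(j_1,\dots,j_r)$, is at most
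$$\prod_{i=1}^r\Big(\frac{\lambda\bar\chi_{\ell_i}}{1-2/L}+6LC\lambda\beta\Big)\le\prod_{i=1}^rb_{\ell_i}$$
for small $\beta$. By Cauchy–Schwarz, the fraction in the inner sum of (11) is at most $e^{\zeta|N|}\Gamma\sum_{j_1,\dots,j_r}\Upsilon_F$. Each set $F$ of size $r$ arises from exactly $r!$ tuples. Now (13) gives (10).

*Step 3: comparison with the tree.* Let $\hat\phi$ and $\hat\psi$ be the conditional expectations of $\phi_v(z_v)$ and $\psi_v(z_v)$ given $(\mathcal X,\omega)$. By (9) and (10),
$$\mathbb E_P[h\phi_S]=\mathbb E\big[\mathbb 1_{\rm good}\,\hat\phi\,\widetilde\Psi\big]+\mathbb E\big[\mathbb 1_{\rm bad}\,\phi_v\Psi\big],$$
$$\mathbb E\big[\mathbb 1_{\rm good}\,e^{-\zeta|N|}\hat\psi\,\widetilde\Psi^2\big]+\mathbb E\big[\mathbb 1_{\rm bad}\,C^{-|N|}\psi_v\Psi^2\big]\le\Gamma\,\mathbb E_P[h^2\psi_S].$$
Both $\hat\phi^2/\hat\psi$ and $\phi_v^2/\psi_v$ are at most $2$. By Cauchy–Schwarz, (7) therefore follows once we show that
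$$\mathbb E\big[\mathbb 1_{\rm good}\,\hat\phi^2/\hat\psi\big]+2\,\mathbb E\big[e^{\zeta|N|}-1\big]+2\,\mathbb E\big[\mathbb 1_{\rm bad}\,C^{|N|}\big]\le\bar\chi_v.\tag{14}$$

A good outcome of $(\mathcal X,z_N)$ has the same probability as in the model with $P=\emptyset$. So the first term is at most $\mathbb E[\hat\phi^2/\hat\psi]$ computed in that model, where vertex names carry no information. As $n\to\infty$, the triple $(z_v,\mathcal X,\omega)$ without names converges in total variation to the root label and the depth-$R$ observation with boundary $b$, together with the decoys.

In the limit, an interior vertex with label $a$ has an independent Poisson number of decoys with each label $a'$, of mean
$$\frac1k\Big(K-d\sum_\ell\big(1+\theta f_\ell(a)f_\ell(a')\big)\Big).$$
This law is within total variation $O(K^{-1/2})$ of Poisson$(K/k)$, which does not depend on $a$. The expected number of interior vertices does not depend on $K$. By (6), the first term of (14) is thus at most $\chi(\phi_v,\psi_v)+O(K^{-1/2})+o_n(1)$. We fix $K$ so that this stays below the price by a positive constant, for every type.

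The set $N$ lies in the radius-$R$ ball around $v$ in the graph of marked pairs. The size of this ball is dominated by a depth-$R$ branching process with Binomial$(n,K/n)$ offspring. Hence $|N|$ has all exponential moments bounded uniformly in $n$, and the second term of (14) tends to zero with $\zeta$. Counting paths gives $\mathbb P(\text{bad})\le2\beta RK^R$. By Cauchy–Schwarz, the third term tends to zero with $\beta$. This proves (14). ∎

### A.2 Finding a stable boundary

**Lemma A.4.** *For $\eta\in(0,1]$ and $C_0\ge1$ there is $c_0>0$ with the following property. Let $\bar\xi_\ell>0$, $\bar s_\ell=\rho_\delta(\bar\xi_\ell)$ and $b_\ell=(1+\eta)\bar s_\ell$. Suppose that $|\delta|\le c_0$, $\bar s_\ell\le c_0$ and $\bar\xi_\ell\le C_0\bar s_\ell^2$ for all $\ell$. Suppose also that every family of binary observations with $s\le b$ has $\xi\le\bar\xi$. Then $b$ is stable at some depth, and $s\le b$ at that depth.*

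*Proof.* We drop the index of the view. At depth $0$, given $f_\ell(z)=1$, we have $u=\tanh(b+\sqrt b\,g)$. Since $\tanh$ is odd and 1-Lipschitz, $s=\mathbb E\tanh(b+\sqrt b\,g)\le b$ and $q=O(b^2)$.

We show by induction on the depth that $s\le b$ and $q\le C_1\bar s^2$ in all views, where $C_1$ is large in terms of $C_0$. These bounds imply $\xi\le\bar\xi$, so (3) preserves the bound on $q$. For small $c_0$, (2) gives
$$s'\le\Phi(s):=s+\delta s-s^2+\bar\xi+\eta\bar s^2/6 .$$
The function $\Phi$ is increasing on $[0,b]$. By (4), $\Phi(s)\le s-\eta\bar s^2/6$ on $[(1+\eta/3)\bar s,\,b]$. This completes the induction. It also shows that $s\le(1+\eta/3)\bar s$ at all large depths.

At such a depth, (1) and $\theta\le1/2$ give
$$\lambda\,\mathbb E\frac{M^2}{1\pm\theta M}\le\lambda\Big(\mathbb EM^2+\sqrt{\mathbb EM^2\,\mathbb EM^4}\Big)\le\big(1+\eta/3+O_{C_0}(\sqrt{c_0})\big)\bar s<b.\qquad∎$$

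### A.3 Completing the proofs

Suppose that Fact 4.2(a) holds and that Lemma A.4 applies with $\sum_\ell b_\ell\le0.01\log k$. Summing Theorem A.2 over $a$ and using Lemma 4.3, we get
$$\big|\mathbb E[h\,\mathbb 1[z_1=z_2]]\big|\le6k^{-0.99}\sqrt{\mathbb Eh^2}.$$
Hence $\mathbb E(h-\mathbb 1[z_1=z_2])^2\ge1/k-36k^{-1.98}$, and the maps are low-degree hard for large $k$. It remains to choose $\bar\xi$.

*Proof of Theorem 1.4.* A polynomial may ignore views, so take $t=\lfloor(1-\eta)\tau(w)\sqrt k\rfloor$. Let $y_*$ be as in Fact 4.6(iii), and set
$$\bar\xi_\ell=\frac{g_\ell^2+y_*}k,\qquad \bar s_\ell=\frac{\rho_w(g_\ell^2+y_*)}{\sqrt k},\qquad b_\ell=(1+\eta/2)\,\bar s_\ell .$$
Then $b_\ell\le k^{-0.4}$ and $\bar s_\ell=\Omega_W(k^{-1/2})$. Therefore $\bar\xi_\ell=\bar s_\ell^2-\delta\bar s_\ell=O_W(\bar s_\ell^2)$. By Fact 4.2(c),
$$\mu=\sum_\ell b_\ell\le(1-\eta/3)\log(1+y_*)\le0.01\log k .$$
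Since $\log(1+y_*)\ge c_W$, we have $e^\mu-1\le y_*-\Omega_{\eta,W}(1)$. Lemma 4.4 now shows that $s\le b$ implies $\xi\le\bar\xi$. So Lemma A.4 applies, with $\eta/2$ in place of $\eta$. ∎

*Proof of Theorem 1.5, negative half.* For $\delta\le k^{-0.499}$, use Theorem 1.4 and Fact 4.6(iv). For larger $\delta$, let $t\le\log k/(4000\delta)$. Set $\bar\xi_\ell=\delta^2$, so that $\bar s_\ell=\frac{1+\sqrt5}2\delta$, and let $b_\ell=2\bar s_\ell\le4\delta$. Then $\sum_\ell b_\ell\le0.001\log k$. By Lemma 4.3, $s\le b$ implies
$$\xi_\ell\le2\gamma^2k^{0.001}+o(1/k)\le k^{-0.998}\le\delta^2 .$$
For small $\delta_0$, Lemma A.4 applies with $\eta=C_0=1$. ∎

## B Deferred proofs

**Deferred proof of Section 3.**

*Proof of Lemma 3.3.* We begin with (1). Let $\mathbb E'$ be the expectation under which $\mathcal O_\ell\sim Q_\ell$ is independent of the other observations, which keep their true joint law. The true law has density $1+u\nu$ with respect to this one, and $M=(u+\nu)/(1+u\nu)$. Hence
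$$\mathbb EM^2=\xi+\mathbb E(M-\nu)^2=\xi+\mathbb E'\,\frac{u^2(1-\nu^2)^2}{1+u\nu}.$$
Uniformly for $|u|,|\nu|\le1$, we have $(1-\nu^2)^2/(1+u\nu)=1-u\nu+O(\nu^2)$. So
$$\mathbb EM^2=\xi+s-\mathbb E_Q[u^3]\,\mathbb E\nu+O(s\xi).$$
Also $|\mathbb E_Q[u^3]\,\mathbb E\nu|\le\sqrt{sq\xi}\le\sqrt s\,(q+\xi)$. This is the first part of (1).

Next, $|M-u|=|\nu|(1-u^2)/(1+u\nu)\le2|\nu|$, so $M^4\le1.1u^4+O(\nu^2)$. Moreover $\mathbb Eu^4\le q(1+\sqrt\xi)\le1.1q+O(\xi)$. This gives the second part of (1).

We now add a level. Let $\Lambda$ be $d$ times the law of the depth-$r$ observation, and let $X=\theta M$. Given $f_\ell(z)=x$, the observations of the root's children of color $\ell$ form a Poisson process with intensity $(1+xX)\Lambda$. Let $\mathbb E_0$ refer to the process with intensity $\Lambda$. The two likelihood ratios are
$$L_\pm=e^{\mp\int X\,d\Lambda}\prod_j(1\pm X_j),$$
where the product runs over the points of the process. Their moments are
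$$\mathbb E_0L_+^iL_-^j=\exp\int\big[(1+X)^i(1-X)^j-1-(i-j)X\big]\,d\Lambda .$$

Let $a_j=\int X^j\,d\Lambda$ and $a=a_2=\lambda\mathbb EM^2\le1.2$. Then $a_4=\lambda\theta^2\mathbb EM^4$. Both $|a_3|$ and $a_4$ are at most $a$, and $a_3^2\le aa_4$. Put $U=(L_+-L_-)/2$ and $T=(L_++L_-)/2$. Then $|U|\le T$, $s'=\mathbb E_0[U^2/T]$ and $q'=\mathbb E_0[U^4/T^3]$. The moment formula gives
$$\begin{aligned}
\mathbb E_0U^2&=\sinh a,\qquad \mathbb E_0(T-1)^2=\cosh a-1=O(a^2),\\
\mathbb E_0U^2T&=\tfrac14(e^{3a}-e^{-a})\cosh a_3=a+a^2+O(a^3),\\
\mathbb E_0U^2T^2&=\tfrac18e^{a_4}\big(e^{6a}\cosh4a_3-e^{-2a}\big)=a+2a^2+O(a^3+aa_4),\\
\mathbb E_0U^4&=\tfrac18\big(e^{6a+a_4}\cosh4a_3-4e^{-a_4}\cosh2a_3+3e^{-2a+a_4}\big)=a_4+O(a^2).
\end{aligned}$$

In particular, $\mathbb E_0U^2(T-1)^2=O(a^3+aa_4)$. By Cauchy–Schwarz,
$$\mathbb E_0\frac{U^2(T-1)^2}T\le\mathbb E_0|U|(T-1)^2=O\big(a\sqrt{a^3+aa_4}\big)=O\big(\sqrt a\,(a^2+a_4)\big).$$
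The identity $1/T=2-T+(T-1)^2/T$ now yields
$$s'=a-a^2+O\big(\sqrt a\,(a^2+a_4)\big).$$
By (1) and $q\le s$, we have $a=O(s+\xi)$, $a_4\le0.6q+O(\xi)$ and
$$a=s+\delta s+\xi+O\big((|\delta|+\sqrt s)(q+\xi)\big).$$
Substituting gives (2).

For (3), note that $U^4/T^3\le1.1U^4$ when $T\ge0.97$, and $U^4/T^3\le1$ otherwise. By Chebyshev's inequality,
$$q'\le1.1a_4+O(a^2)\le\tfrac23q+O(s^2+\xi).$$
Finally, Cauchy–Schwarz gives $s'\ge(\mathbb E_0U^2)^2/\mathbb E_0[U^2T]=\Omega(a)$, and $a\ge\lambda\xi$. ∎

**Deferred proofs of Section 4.**

*Proof of Fact 4.2.* (a) For $A\ne\emptyset$, the map $f_A$ is uniform. Hoeffding's inequality gives $\mathbb P(|\langle f_A\rangle|>\gamma)\le2e^{-\frac12\log^4k}$. There are $e^{O(\log^3k)}$ sets to consider.

(b) A map separates two given labels and has $g_\ell\ne0$ with probability $1/2-O(k^{-1/2})\ge0.45$. By Hoeffding's inequality, (b) fails with probability at most $k^2e^{-0.08t}=o(1)$.

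(c) The $g_\ell$ are independent, uniformly sub-Gaussian and asymptotically standard normal. Since $t\to\infty$, their empirical law converges in probability to the law of $g$ in the Wasserstein-1 distance. The function $x\mapsto\rho_w(x^2+y)$ is 1-Lipschitz, and its Gaussian mean is at least $\mathbb E\rho_{-W}(g^2)>0$. This gives the first statement. The terms with $g_\ell=0$ are the smallest ones. By Markov's inequality, they form an $o(1)$ fraction of all terms. ∎

*Proof of Fact 4.6.* The ratio defining $\tau(w)$ is continuous in $y$ and vanishes at $0$ and at infinity, so the maximum is attained. The function $\rho_w(y)$ is nondecreasing in both arguments. It satisfies $\rho_w(y+1)\le\rho_w(y)+1$ and $\sqrt y-W\le\rho_w(y)\le|w|+\sqrt y$.

Taking $y=1$ gives the lower bound in (ii), and monotonicity in $w$ gives the upper bound. With $m=\mathbb E\rho_w(g^2)\ge\mathbb E\rho_{-W}(g^2)$, the same choice gives $\tau(w)\,m\ge\frac m{m+1}\log2\ge c_W$. Together with the definition of $\tau$, this proves (i).

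Applying (i) at $y_*$ gives the first part of (iii). The second part follows from $\log(1+y_*)\ge\tau(w)(\sqrt{y_*}-W)$ and $\tau(w)=\Omega(k^{-0.001})$.

For $w\ge0$ we have $\mathbb E\rho_w(g^2+y)=\Theta(1+w+\sqrt y)$. Up to constants, the ratio is then maximized at $y=(1+w)^2$, which gives (iv). ∎
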